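\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mS}{\mathcal S}
\newcommand{\mE}{\mathcal E}
\newcommand{\mP}{\mathcal P}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Worst-case mixing times for perturbations of reversible samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding a negative symmetric operator and an antisymmetric operator to the generator of a reversible sampler never harms its spectral gap, asymptotic variance or large deviations rate function. We study how much it can harm the mixing time. On a general state space, we prove that every such perturbation mixes within a universal multiple of $t_0+\Theta$. Here $t_0$ is the mixing time of the original sampler, in total variation, relative entropy or uniform distance, and $\Theta$ is a sum over dyadic scales of ratios of measure to capacity. Up to a universal factor, the bound is attained for every finite irreducible reversible chain, by a reversible perturbation. It is also attained for every Langevin diffusion on a closed connected manifold of dimension at least three, by an irreversible drift. For finite continuous-time chains this identifies the best mixing time bound that a lower bound on the Dirichlet form can give. Up to a constant it is never larger than the spectral profile bound, and it can be smaller by an unbounded factor.
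\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Markov processes, Monte Carlo sampling, Irreversibility, Mixing time, Dirichlet form comparison, Capacity, Spectral profile

\section{Introduction}\label{S:Intro}

Suppose that a distribution $\pi$ is sampled by running a reversible Markov process with generator $\mL_0$. The cost has two parts: the process must first forget its starting point, and its time averages must then settle down. Rey-Bellet and Spiliopoulos \cite{RBS} gave a general rule for modifying such a sampler. If
\begin{equation}\label{Eq:Pert}
\mL=\mL_0+\mS+\mA
\end{equation}
is a Markov generator preserving $\pi$, with $\mS$ symmetric and nonpositive and $\mA$ antisymmetric in $L^2(\pi)$, then $\mL$ is at least as good as $\mL_0$ in spectral gap, asymptotic variance and large deviations. The rule unifies \cite{Peskun,Tierney} for Markov chains and \cite{HHS,RBS15} for diffusions. See \cite{LPV,ZMSZ} for recent work on choosing the perturbation. All three criteria concern the limit of long times. The first part of the cost is measured by the mixing time, and we ask what the rule guarantees about it.

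Some loss is known to be possible. Bounded changes of edge weights can change the order of the mixing time \cite{DingPeres,Hermon}. Irreversible modifications can slow convergence \cite{VM} and lengthen exit times \cite{INRZ}. Adversarial modifications of a chain are studied in \cite{Ganapathy}, and comparison results under stochastic monotonicity are in \cite{FillKahn}. In the other direction, \eqref{Eq:Pert} says that the Dirichlet form of $\mL$ dominates that of $\mL_0$, which is the hypothesis of the comparison method \cite{DSC93}. Bounds from logarithmic Sobolev inequalities \cite{DSC96} and from the spectral profile \cite{GMT} therefore pass from $\mL_0$ to $\mL$. The spectral profile also recovers, in continuous time, the conductance profile bounds of \cite{LK,MP}. Kozma \cite{Kozma} showed that it can nevertheless overestimate the uniform mixing time by an unbounded factor.

Our answer is expressed through one sequence attached to $\mL_0$. Let $b_k$ be the largest ratio of measure to capacity among sets of measure about $2^{-k}$, and let $\Theta=\sum_k b_k$. For a finite irreducible chain, or a Langevin diffusion on a closed connected manifold of dimension at least three, and for $0<\eps\le1/8$, we prove
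\begin{equation}\label{Eq:Main}
\begin{aligned}
\sup_{\mL}\,t_{\TV}(\mL,\eps)&\asymp\Theta+\sup_k b_k\log(1/\eps),\\
\sup_{\mL}\,t_{\KL}(\mL,\eps)&\asymp\Theta+\sup_k b_k\log(k/\eps),\\
\sup_{\mL}\,t_{\infty}(\mL,\eps)&\asymp\Theta+\sup_k b_k\log(2^k/\eps).
\end{aligned}
\end{equation}
The three lines refer to total variation, relative entropy and uniform distance. The suprema run over the perturbations \eqref{Eq:Pert}, and the implied constants are universal. In each line the second term is at most a constant times the corresponding mixing time of $\mL_0$. Thus the possible damage is the single number $\Theta$, whatever the distance and the accuracy.

The proof has three parts. The first is the upper bound, Theorem \ref{T:Upper}, which holds on a general state space and does not require $\mL$ to be reversible. It implies that the uniform mixing time at accuracy $1/8$ is at most a constant times $\Theta$ plus the logarithmic Sobolev time. The second, Theorem \ref{T:Chains}, attains the bound for each finite chain by a reversible perturbation that at most triples the maximal jump rate. So no estimate that uses only a lower bound on the Dirichlet form can do better, for any chain. The third, Theorem \ref{T:Diffusions}, attains the bound for Langevin diffusions by a smooth irreversible drift, and also by an increase of the diffusion coefficient.

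Several ingredients have a history. The measure--capacity method is due to Maz'ya \cite{Mazya}, and we use the capacity of Barthe and Roberto \cite{BR}. The sum $\Theta$ is a dyadic form of the isocapacitary integral with which Cianchi and Maz'ya \cite{CM} bound eigenfunctions. Fountoulakis and Reed \cite{FR} showed, for conductance and total variation, that each scale can be charged separately. Hermon and Peres \cite{HP} related the $L^2$ mixing of reversible chains to escape from small sets. Our main new tool is the maximum principle of Proposition \ref{P:Key}, which can be seen as a quadratic relative of the method of Lov\'asz and Simonovits \cite{LS}.

Section \ref{S:Setup} contains the definitions and two examples. The general bounds are proved in Section \ref{S:General}. Sections \ref{S:Chains} and \ref{S:Diffusions} construct the slowest perturbations of Markov chains and of diffusions.

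\section{Perturbations, mixing times and capacities}\label{S:Setup}

Let $\pi$ be a probability measure on a Polish space $E$, not a point mass. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\pi)$, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\Pi f=\pi(f)=\int f\,d\pi$. A \emph{density} is a function $f\ge0$ with $\pi(f)=1$. All semigroups are Markov, preserve $\pi$, and are strongly continuous on $L^2(\pi)$. The letters $c,K$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Perturbations}
The reference sampler is a self-adjoint semigroup $T^0_t$ with generator $\mL_0$. If $X_0$ is the stationary process, its Dirichlet form is
\[
\mE(g)=\lim_{t\downarrow0}\frac1{2t}\,\mathbb E\big(g(X_0(t))-g(X_0(0))\big)^2\in[0,\infty].
\]
It is lower semicontinuous on $L^2(\pi)$. Let $g^I$ denote the truncation of $g$ to a closed interval $I$. The formula for $\mE$ gives
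\begin{equation}\label{Eq:Lattice}
\mE\big(\max_{k\le n}g_k\big)\le\sum_{k\le n}\mE(g_k),\qquad\sum_j\mE(g^{I_j})\le\mE(g),
\end{equation}
whenever the intervals $I_j$ have disjoint interiors.

We denote by $\mP$ the class of generators $\mL$ of semigroups $T_t$ such that
\begin{equation}\label{Eq:Class}
\langle g,-\mL g\rangle\ge\mE(g)\qquad\text{for all }g\in D(\mL).
\end{equation}
It suffices to check this on a core. The class contains $\mL_0$ and the perturbations \eqref{Eq:Pert}, and on a finite state space it consists exactly of them. For finite irreducible reversible chains, \eqref{Eq:Class} holds if and only if no observable has larger asymptotic variance under $\mL$ than under $\mL_0$; compare \cite{NR}.

\subsection{Mixing times}
For an initial density $f$ put $f_t=T_t^*f$, and define
\[
d_{\TV}(t)=\sup_f\tfrac12\|f_t-1\|_1,\qquad d_{\KL}(t)=\sup_f\pi(f_t\log f_t),\qquad d_\infty(t)=\sup_f\|f_t-1\|_\infty .
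\]
For finite chains and elliptic diffusions on closed manifolds these are the usual distances from the worst starting point. For $*\in\{\TV,\KL,\infty\}$ set $t_*(\mL,\eps)=\inf\{t:d_*(t)\le\eps\}$. By Pinsker's inequality and the bound $d_{\TV}\le d_\infty$,
\begin{equation}\label{Eq:Pinsker}
t_*(\mL,\eps)\ge t_{\TV}(\mL,1/4)\qquad\text{for }\eps\le1/8.
\end{equation}
The relaxation time $\trel$ is the best constant in $\Var(g)\le\trel\,\mE(g)$. By \eqref{Eq:Class}, $\|T_t-\Pi\|_{2\to2}\le e^{-t/\trel}$ for every $\mL\in\mP$, with equality for $\mL_0$.

\subsection{Capacities}
For a measurable set $A$ with $0<\pi(A)\le1/2$ let
\[
\Capa(A)=\inf\{\mE(g):\ g\ge\1_A,\ \pi(g>0)\le1/2\}.
\]
For integers $k,m\ge1$ define
\[
b_k=\sup\Big\{\frac{\pi(A)}{\Capa(A)}:\ 2^{-k-1}<\pi(A)\le2^{-k}\Big\},\qquad\beta_m=\sup_{k\ge m}b_k,\qquad\Theta=\sum_{k\ge1}b_k,
\]
with the conventions $\sup\emptyset=0$, $1/\infty=0$ and $1/0=\infty$. One may think of $b_k$ as the holding time of the worst trap of measure $2^{-k}$. Finally put
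\[
w_{\TV}(k)=1,\quad w_{\KL}(k)=k,\quad w_\infty(k)=2^k,\qquad M_*(\eps)=\sup_{k\ge1}\,b_k\log\frac{w_*(k)}{\eps}.
\]
The right sides of \eqref{Eq:Main} are $\Theta+M_*(\eps)$.

\begin{example}\label{Ex:Star}{\rm
{\bf (Traps at sparse scales).} This is a simple version of the mechanism in \cite{Kozma}. Take a star with leaves $x_1,\dots,x_n$, where $\pi(x_i)=2^{-2^i}$ and the jump from $x_i$ to the center has rate $2^i$. The center has mass greater than $1/2$, so $\Capa(A)=\sum_{x_i\in A}2^i\pi(x_i)$. If $i$ is the least index in $A$, then $\pi(A)/\Capa(A)\le2^{-i}$, and $A$ contributes to $b_k$ with $k\in\{2^i-1,2^i\}$. Hence $\Theta+M_\infty(1/8)\le K$.

The spectral profile bound \cite{GMT} reads
\begin{equation}\label{Eq:GMT}
t_\infty(\mL,\eps)\le\int_{4\pi_{\min}}^{4/\eps}\frac{2\,dv}{v\Lambda(v)},\qquad\Lambda(v)=\inf\Big\{\frac{\mE(g)}{\Var(g)}:\ g\ge0,\ \pi(g>0)\le v\Big\},
\end{equation}
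where $\pi_{\min}=\min_x\pi(x)$. Here $\Lambda(v)\le2^{i+1}$ for $v\ge\pi(x_i)$, so the integral is at least $cn$ for large $n$. This is of order $\log\log(1/\pi_{\min})$.}
\end{example}

\begin{example}\label{Ex:RT}{\rm
{\bf (Random transpositions).} Let a uniformly chosen pair among $n$ cards be swapped at rate one, with $n$ large. For $1\le j\le n/2$, consider the set $A$ on which the first $j$ cards are in place and card $j+1$ lies in one of $i$ prescribed free positions. Then $\Capa(A)\le\mE(\1_A)\le2(j+1)\pi(A)/n$. As $i$ varies, $\pi(A)$ meets every dyadic scale between $(n-j-1)!/n!$ and $(n-j)!/n!$. Therefore
\[
\Theta\ge c\sum_{j\le n/2}\frac nj\log n\ge c\,n\log^2n .
\]
All three mixing times of the chain itself, at $\eps=1/8$, are of order $n\log n$ \cite{DS}.}
\end{example}

\section{General theory on mixing times of perturbed samplers}\label{S:General}

The main result of this section needs no assumptions beyond those of Section \ref{S:Setup}.

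\begin{theorem}\label{T:Upper}
For $*\in\{\TV,\KL,\infty\}$, $0<\eps\le1/8$ and every $\mL\in\mP$,
\[
t_*(\mL,\eps)\le K\big(\Theta+M_*(\eps)\big)\qquad\text{and}\qquad M_*(\eps)\le K\,t_*(\mL_0,\eps).
\]
In particular, $t_*(\mL,\eps)\le K\big(t_*(\mL_0,\eps)+\Theta\big)$.
\end{theorem}

Let $t_{\mathrm{LS}}$ be the best constant in $\operatorname{Ent}(g^2)\le t_{\mathrm{LS}}\,\mE(g)$. Every $g$ in the definition of $\Capa(A)$ satisfies $\operatorname{Ent}(g^2)\ge\pi(A)\log(1+1/(2\pi(A)))$, by the variational formula for entropy \cite{BR}. Hence $kb_k\le Kt_{\mathrm{LS}}$, and the theorem gives
\[
t_\infty(\mL,1/8)\le K(t_{\mathrm{LS}}+\Theta).
\]

\subsection{Two preliminary lemmas.}

\begin{lemma}{\bf [Dissipation].}\label{L:Diss}
Let $\mL\in\mP$. Then $\mL^*\in\mP$, and for $u\in D(\mL)$ and $s\in\R$,
\[
\langle(u-s)^+,-\mL u\rangle\ge\mE((u-s)^+).
\]
\end{lemma}

\begin{proof}
For $g\in D(\mL)$, differentiating $\|T_tg\|_2^2$ gives the second inequality in
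\[
2\langle g,g-T_tg\rangle\ge\|g\|_2^2-\|T_tg\|_2^2\ge2\int_0^t\mE(T_\sigma g)\,d\sigma .
\]
It extends to $g\in L^2(\pi)$ by lower semicontinuity and Fatou's lemma. The first inequality is $\|g-T_tg\|_2^2\ge0$. Hence $\liminf_{t\downarrow0}t^{-1}\langle g,g-T_tg\rangle\ge\mE(g)$ for every $g$. This statement is unchanged when $T_t$ is replaced by $T_t^*$, so $\mL^*\in\mP$. For $g=(u-s)^+$, positivity of $T_t$ gives $\langle g,u-T_tu\rangle\ge\langle g,g-T_tg\rangle$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

The next lemma is Maz'ya's truncation argument \cite{Mazya}.

\begin{lemma}{\bf [Spectral gap].}\label{L:Gap}
If $g\ge0$ and $\pi(g>0)\le1/2$, then $\pi(g^2)\le16\beta_1\mE(g)$. Moreover, $\beta_1/2\le\trel\le16\beta_1$.
\end{lemma}

\begin{proof}
Put $g_j=\min\{(g-2^j)^+,2^j\}$ for $j\in\mathbb Z$. Then $\pi(g\ge2^{j+1})\le\beta_14^{-j}\mE(g_j)$, so by \eqref{Eq:Lattice}
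\[
\pi(g^2)\le\sum_j4^{j+2}\pi(g\ge2^{j+1})\le16\beta_1\mE(g).
\]
Applying this to $(f-\mu)^\pm$, where $\mu$ is a median of $f$, gives $\trel\le16\beta_1$. Conversely, every $g$ in the definition of $\Capa(A)$ has $\Var(g)\ge\pi(g^2)/2\ge\pi(A)/2$.
\end{proof}

\subsection{A maximum principle.}
The spectral profile charges a trap of measure $2^{-k}$ at each of the $k$ larger scales, because a function with large support may carry its $L^2$ norm on a much smaller set. We avoid this by testing the solution against all densities and comparing with a barrier that depends on the $L^2$ norm of the density. At a point of contact, the second-order condition forces the optimal density to live on one scale.

\begin{proposition}\label{P:Key}
There are universal constants $0<c_1\le1/16$ and $K_1$ with the following property. Assume $\Theta<\infty$. Let $\mL\in\mP$, $m\ge1$, and $\lambda>0$ with $\lambda\beta_m\le c_1$. Then for bounded $\varphi$ and $t\ge0$,
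\[
\|T_t\varphi\|_\infty\le2^{1+m/2}\|\varphi\|_2+e^{-\lambda(t-K_1\Theta)}\|\varphi\|_\infty .
\]
\end{proposition}

\begin{proof}
We may assume $\|\varphi\|_\infty\le1$ and prove the bound with $1$ in place of $\|\varphi\|_\infty$. It suffices to bound $u_t=T_t\varphi$ from above. Replacing $\varphi$ by $\sigma^{-1}\int_0^\sigma T_s\varphi\,ds$ and letting $\sigma\downarrow0$ afterwards, we may also assume $\varphi\in D(\mL)$.

\emph{Step 1: the barrier.} For $\rho\ge0$ define
\[
B(\rho)=\int_0^\rho\tilde b(\sigma)\,d\sigma,\qquad\tilde b(\rho)=100\sum_{k\ge m}\frac{b_k}{\cosh((\rho-k\log2)/8)}.
\]
Then $B\le K_1\Theta$, $\tilde b\le K\beta_m$ and $\tilde b'\le\tilde b/8$. Also
\begin{equation}\label{Eq:btilde}
\tilde b(\rho)\ge72\,b_k\qquad\text{if }k\ge m\text{ and }|\rho-k\log2|\le\log6.
\end{equation}
Choose $c_1$ so that $\lambda\tilde b\le1/8$. For $0<\delta<1$ put
\[
Y(t,\rho)=2^{1+m/2}\|\varphi\|_2+e^{\lambda(B(\rho)-t)}+\delta e^{\rho/4}.
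\]
With primes denoting derivatives in $\rho$,
\begin{equation}\label{Eq:Barrier}
Y'>0,\qquad Y''\le Y'/4,\qquad Y'>-\tilde b\,\partial_tY,\qquad\partial_tY<0 .
\end{equation}
We claim that for all $t\ge0$ and all densities $f\in L^2(\pi)$,
\begin{equation}\label{Eq:Claim}
F(t,f):=\langle f,u_t\rangle-Y\big(t,\log\pi(f^2)\big)<0 .
\end{equation}
The proposition follows by letting $\delta\downarrow0$ and then taking the supremum over $f$.

\emph{Step 2: a point of contact.} Since $u_t\le1$, \eqref{Eq:Claim} holds if $t=0$ or $\pi(f^2)\ge\delta^{-4}$. By the Cauchy--Schwarz inequality it holds if $\pi(f^2)\le2^{m+2}$. The densities with $\pi(f^2)\le\delta^{-4}$ form a weakly compact set. On it $F$ is weakly upper semicontinuous in $f$, and continuous in $t$ uniformly in $f$. So if the claim fails, there is a first time $t>0$ at which $F(t,\cdot)$ has maximum zero. Let $f$ be a maximizer, and put $r=\pi(f^2)>2^{m+2}$ and $u=u_t$. Below, the derivatives of $Y$ are evaluated at $(t,\log r)$. Since $F(\cdot,f)$ is negative before time $t$,
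\begin{equation}\label{Eq:Time}
\langle f,-\mL u\rangle\le-\partial_tY .
\end{equation}

Put $\kappa=2Y'/r>0$. Differentiating along segments gives $\langle\tilde f-f,u-\kappa f\rangle\le0$ for every density $\tilde f\in L^2(\pi)$. So with $s=\langle f,u-\kappa f\rangle$ we have $u-\kappa f\le s$ almost everywhere, with equality on $S=\{f>0\}$. That is,
\begin{equation}\label{Eq:First}
\kappa f=(u-s)^+ .
\end{equation}

\emph{Step 3: the maximizer lives on one scale.} Let $v=\pi(S)$ and $z=1-1/(vr)\in[0,1)$. For $0\le\theta\le1$, the densities $f_\theta=(1-\theta)f+\theta\1_S/v$ satisfy
\[
\pi(f_\theta^2)=r\big(1-z+z(1-\theta)^2\big).
\]
The first two derivatives of $\log\pi(f_\theta^2)$ at $\theta=0$ are $-2z$ and $2z-4z^2$. The derivative of $F(t,f_\theta)$ at $\theta=0$ vanishes, because $u-\kappa f$ is constant on $S$. Its second derivative is therefore nonpositive. By \eqref{Eq:Barrier},
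\[
0\le4z^2Y''+(2z-4z^2)Y'\le(2z-3z^2)Y'.
\]
Hence $z\le2/3$, which means $v\le3/r$. In particular $v\le2^{-m}\le1/2$.

\emph{Step 4: the contradiction.} Let $A=\{f\ge1/(2v)\}$. Then $\pi(f\1_A)\ge1/2$, so by the Cauchy--Schwarz inequality $1/(4r)\le\pi(A)\le v\le3/r$. The index $k$ with $2^{-k-1}<\pi(A)\le2^{-k}$ thus satisfies $k\ge m$ and $|\log r-k\log2|\le\log6$. By \eqref{Eq:First} and Lemma \ref{L:Diss}, $\mE(f)<\infty$. The function $2vf$ is admissible for $\Capa(A)$, so $b_k>0$ and
\[
\mE(f)\ge\frac{\Capa(A)}{4v^2}\ge\frac{\pi(A)}{4v^2b_k}\ge\frac r{144\,b_k}.
\]
Lemma \ref{L:Diss}, \eqref{Eq:btilde} and \eqref{Eq:Barrier} now give
\[
\langle f,-\mL u\rangle\ge\kappa\,\mE(f)\ge\frac{Y'}{72\,b_k}>-\partial_tY,
\]
which contradicts \eqref{Eq:Time}.
\end{proof}

\subsection{Total variation, relative entropy and uniform distance.}

\begin{proof}[Proof of the first inequality in Theorem \ref{T:Upper}]
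Assume that $\Theta$ and $M_*(\eps)$ are finite. Apply Proposition \ref{P:Key} with $m=1$ to $\varphi=T_{s/2}(\1_D-\pi(D))$, for an arbitrary measurable set $D$. By Lemma \ref{L:Gap},
\begin{equation}\label{Eq:TV}
d_{\TV}(K_1\Theta+s)\le4e^{-c_1s/(2\beta_1)} .
\end{equation}
Fix $N\ge1$ and take $s=2NM_*(\eps)/c_1$ and $t=K_1\Theta+s$. Since $w_*$ is nondecreasing, we have $\beta_m\log(w_*(m)/\eps)\le M_*(\eps)$ for all $m$. So $d_{\TV}(t)\le4\eps^N$, and $N=2$ settles the case of total variation.

Let $f$ be an initial density, $D_m=\{f_t\ge4^m\}$, and $p_m=\pi(f_t\1_{D_m})=\langle f,T_t\1_{D_m}\rangle$. We have $p_m\le2d_{\TV}(t)$ and $\|\1_{D_m}\|_2\le2^{-m}$. Proposition \ref{P:Key} gives
\begin{equation}\label{Eq:Tail}
p_m\le\min\Big\{8\eps^N,\ 2^{1-m/2}+\big(\eps/w_*(m)\big)^{2N}\Big\}.
\end{equation}

For relative entropy, $w_*(m)=m$. Using $\min\{a,b\}\le\sqrt{ab}$ we find
\[
\pi(f_t\log f_t)\le4\pi\big((f_t-1)^+\big)+2\log4\sum_{m\ge1}p_m\le K\eps^{N/2}.
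\]
Since $\eps\le1/8$, this is at most $\eps$ for a universal choice of $N$.

For the uniform distance, take $N=1$. Then $p_m\le3\cdot2^{-m/2}$, and
\[
\pi(f_t^{9/8})\le4^{1/8}+\sum_{m\ge1}4^{(m+1)/8}p_m\le K .
\]
Thus $\|T_t^*\|_{1\to9/8}\le K$. Interpolating with $\|T_t^*\|_{\infty\to\infty}\le1$ gives $\|T_t^*\|_{p\to9p/8}\le K$ for all $p\ge1$. As $(9/8)^6>2$, we get $\|T_{6t}^*\|_{1\to2}\le K$. The same argument applies to $\mL^*$ by Lemma \ref{L:Diss}, so by duality $\|T_{6t}^*\|_{2\to\infty}\le K$. Therefore
\[
d_\infty(12t+\sigma)\le\|T_{6t}^*(T_\sigma^*-\Pi)T_{6t}^*\|_{1\to\infty}\le Ke^{-\sigma/(16\beta_1)}.
\]
This is at most $\eps$ for some $\sigma\le KM_\infty(\eps)$.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem \ref{T:Upper}]
Suppose that $d_*(t)\le\eps$ for the reference sampler. By symmetry, interpolation and Pinsker's inequality,
\begin{equation}\label{Eq:Rel}
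e^{-t/\trel}=\|T_t^0-\Pi\|_{2\to2}\le2d_{\TV}(t)\le\sqrt{2\eps}\le\eps^{1/3}.
\end{equation}
Hence $\beta_1\log(1/\eps)\le2\trel\log(1/\eps)\le6t$. It remains to bound $b_k\log w_*(k)$ for $*\in\{\KL,\infty\}$.

Let $2^{-k-1}<\pi(A)\le2^{-k}$, let $g$ be admissible for $\Capa(A)$ with finite energy, and put $b=\pi(A)/\mE(g)$ and $D=\{g>1/2\}$. If $\pi(D)>2^{-k/2}$, then $\Var(g)\ge2^{-k/2}/8$. So $\trel\ge2^{k/2}b/8$, and $kb\le Kt$.

Otherwise consider $\tilde g=(g-1/2)^+$, which is supported in $D$ and satisfies $\mE(\tilde g)\le(4/b)\|\tilde g\|_2^2$. By the spectral theorem, Jensen's inequality and the Schur test,
\[
e^{-4t/b}\|\tilde g\|_2^2\le\langle\tilde g,T_t^0\tilde g\rangle\le\|T_t^0\1_D\|_\infty\|\tilde g\|_2^2 .
\]
If $*=\infty$, then $\|T_t^0\1_D\|_\infty\le2\pi(D)\le2^{1-k/2}$. If $*=\KL$, the entropy inequality
\[
\pi(f_t\1_D)\log(1/\pi(D))\le\pi(f_t\log f_t)+\log2
\]
gives $\|T_t^0\1_D\|_\infty\le3/k$. In both cases $b\log w_*(k)\le K(t+b)\le Kt$. Take the supremum over $g$ and $A$.
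\end{proof}

\subsection{One test function for all scales.}
Under $\mL_0$ the traps at different scales need not be visited in succession. The slow perturbations of the next two sections put them in series. Both constructions start from the following function.

\begin{lemma}{\bf [Test function].}\label{L:Test}
Assume $160^2\beta_1<\Theta<\infty$. Every dense subset of the domain of $\mE$, for the norm $(\|h\|_2^2+\mE(h))^{1/2}$, contains a function $h$ such that
\[
\mE(h)\le3\Theta\qquad\text{and}\qquad\int_\mu^\infty\pi(h>s)^{1/2}\,ds\ge\frac\Theta{20}\quad\text{for every median $\mu$ of $h$}.
\]
\end{lemma}

\begin{proof}
Choose a finite set $I$ of indices with $b_k>0$ for $k\in I$ and $\sum_{k\in I}b_k\ge\Theta/2$. For $k\in I$ choose $A_k$ with $2^{-k-1}<\pi(A_k)\le2^{-k}$, and $g_k$ admissible for $\Capa(A_k)$, such that $\mE(g_k)\le2^{1-k}/b_k$. Put $h=\max_{k\in I}2^{k/2}b_kg_k$. By \eqref{Eq:Lattice} and Lemma \ref{L:Gap}, $\mE(h)\le2\Theta$ and $\|h\|_2^2\le32\beta_1\Theta$. Comparing a geometric sum with its largest term,
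\[
\pi(h>s)^{1/2}\ge(1-2^{-1/2})\sum_{k\in I}2^{-(k+1)/2}\,\1_{\{s<2^{k/2}b_k\}} .
\]
The integral of the right side over $s>0$ is at least $\Theta/10$. Hence
\[
\int_0^\infty\pi(h>s)^{1/2}ds-\sqrt2\,\|h\|_2\ge\frac\Theta{10}-8\sqrt{\beta_1\Theta}>\frac\Theta{20}.
\]
The left side is lower semicontinuous on $L^2(\pi)$, so this inequality and $\mE(h)<3\Theta$ survive a small change of $h$. Finally, every median of $h$ is at most $\sqrt2\,\|h\|_2$.
\end{proof}

When $\Theta\le160^2\beta_1$, no perturbation is needed. The first inequality in \eqref{Eq:Rel} and Lemma \ref{L:Gap} then give
\begin{equation}\label{Eq:Easy}
t_{\TV}(\mL_0,1/4)\ge\trel\log2\ge c\,\Theta .
\end{equation}

\section{Mixing time analysis of perturbations for Markov chains}\label{S:Chains}

Let $E$ be finite, let $\mL_0$ be irreducible and reversible, and let $q=\max_x|\mL_0(x,x)|$ be its maximal jump rate.

\begin{theorem}\label{T:Chains}
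There is a reversible $\mL\in\mP$, with maximal jump rate at most $3q$, such that $t_{\TV}(\mL,1/4)\ge c\,\Theta$. Consequently, for $*\in\{\TV,\KL,\infty\}$ and $0<\eps\le1/8$,
\[
\sup_{\mL\in\mP}t_*(\mL,\eps)\asymp\Theta+M_*(\eps)\asymp\Theta+t_*(\mL_0,\eps).
\]
The same holds if the supremum is restricted to reversible chains with maximal jump rate at most $3q$.
\end{theorem}

Any mixing time bound valid throughout $\mP$ is therefore at least $c(\Theta+M_*(\eps))$. This applies to \eqref{Eq:GMT}. So Theorem \ref{T:Upper} is never worse than the spectral profile bound, up to a constant, and by Example \ref{Ex:Star} it can be better by an unbounded factor.

With Example \ref{Ex:RT}, the theorem yields a reversible chain on permutations, with jump rate at most three, that has no larger asymptotic variance than random transpositions for any observable and yet needs time $c\,n\log^2n$ to mix. For random walks on the group, the same domination forces mixing in time $O(n\log n)$ \cite{DSCgroups}. That conclusion thus fails without the group invariance.

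\begin{proof}[Proof of Theorem \ref{T:Chains}]
The later assertions follow from the first, \eqref{Eq:Pinsker} and Theorem \ref{T:Upper}. By \eqref{Eq:Easy} we may assume that Lemma \ref{L:Test} applies, and we take $h$ injective. Label the states $1,\dots,n$ so that $h_1>\dots>h_n$. Put $J_{jl}=\pi(j)\mL_0(j,l)$ and
\[
a_i=\frac1{h_i-h_{i+1}}\sum_{j\le i<l}J_{jl}(h_j-h_l)>0,\qquad1\le i<n .
\]
Let $\mL'$ be the $\pi$-reversible birth and death chain with Dirichlet form $\mE'(g)=\sum_ia_i(g_i-g_{i+1})^2$. We compare the two forms along paths, in the spirit of \cite{DSC93}. For $j<l$,
\[
(g_j-g_l)^2\le(h_j-h_l)\sum_{i=j}^{l-1}\frac{(g_i-g_{i+1})^2}{h_i-h_{i+1}},
\]
with equality for $g=h$. Multiplying by $J_{jl}$ and summing gives $\mE'\ge\mE$ and $\mE'(h)=\mE(h)$.

Let $V_i=\pi(\{1,\dots,i\})$, let $m$ be the first index with $V_m\ge1/2$, and put $H=\{m,\dots,n\}$. Then $\pi(H)>1/2$ and $h_m$ is a median of $h$. The mean passage time of $\mL'$ from $i$ to $i+1$ is $V_i/a_i$. So its hitting time $\tau'$ of $H$ from state $1$ satisfies
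\[
\mathbb E\tau'=\sum_{i<m}\frac{V_i}{a_i}\ge\frac{\big(\sum_{i<m}V_i^{1/2}(h_i-h_{i+1})\big)^2}{\mE'(h)}=\frac{\big(\int_{h_m}^\infty\pi(h>s)^{1/2}ds\big)^2}{\mE(h)}\ge\frac\Theta{1200}.
\]

To reduce the jump rates, let $Q=q(q-\mL')^{-1}$, a reversible Markov kernel, and set $\mL=3q(Q-\mathrm{Id})$. Inversion reverses the order of positive matrices, and $0\le-\mL_0\le2q$. Hence
\[
-\mL\ge3q\big(\mathrm{Id}-q(q-\mL_0)^{-1}\big)=3q(q-\mL_0)^{-1}(-\mL_0)\ge-\mL_0,
\]
so $\mL\in\mP$. The chain $\mL$ is the chain $\mL'$ observed along an independent compound Poisson subordinator $\sigma_t$ with $\mathbb E\sigma_t=3t$. If $\tau$ is its hitting time of $H$ from state $1$, then $\sigma_\tau\ge\tau'$, and Wald's identity gives $3\,\mathbb E\tau\ge\mathbb E\tau'$. On the other hand, from any state the chain is in $H$ at time $t_{\TV}(\mL,1/4)$ with probability at least $1/4$. Therefore
\begin{equation}\label{Eq:Hit}
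\mathbb E\tau\le4\,t_{\TV}(\mL,1/4),
\end{equation}
which completes the proof.
\end{proof}

We next find the largest slowdown in terms of $\pi_{\min}$ alone. The upper bounds for total variation and uniform distance also follow from the classical spectral gap and logarithmic Sobolev estimates \cite{DSC96}.

\begin{proposition}\label{P:Factors}
Let $N=\log_2(1/\pi_{\min})$, and put $R_{\TV}=N$, $R_{\KL}=N/\log(2N)$ and $R_\infty=\log(2N)$. Then every $\mL\in\mP$ satisfies
\[
t_*(\mL,1/8)\le KR_*\,t_*(\mL_0,1/8).
\]
For each of the three distances there are chains with $N\to\infty$ for which the order $R_*$ is attained, both by a perturbation with $\mS=0$ and by one with $\mA=0$.
\end{proposition}

\begin{proof}
Since $b_k=0$ for $k>N$, we have $\Theta\le M_*(1/8)\sum_{k\le N}1/\log(8w_*(k))\le KR_*M_*(1/8)$. Theorem \ref{T:Upper} gives the upper bound.

For sharpness we use the reversed winning streak chain \cite{LP}, with variable rates. On $\{0,\dots,n\}$ let $\pi(k)$ be proportional to $2^{-k}$, so that $\pi(0)>1/2$ and $N\asymp n$. Let $\mL$ jump from $k\ge1$ to $k-1$ at rate $r_k$, and from $0$ to $k$ at rate $2^{-k}(r_k-r_{k+1}/2)$, where $r_{n+1}=0$. It preserves $\pi$. As in \eqref{Eq:Hit}, $t_{\TV}(\mL,1/4)\ge\frac14\sum_{k\le n}1/r_k$. Put $\mL_0=(\mL+\mL^*)/2$, so that $\mS=0$. From $k\ge1$ the chain $\mL_0$ steps down at rate $r_k/2$, steps up at rate $r_{k+1}/4$, and is reset to $0$ at rate $r_k/2-r_{k+1}/4$.

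First take $r_k=1$. The reset rate is at least $1/4$, so coupling gives $d_{\TV}(t)\le e^{-t/4}$ for $\mL_0$. Since $x\log x-x+1\le(1+\log^+x)|x-1|$, also $d_{\KL}(t)\le Kne^{-t/4}$. Thus $t_{\TV}(\mL_0,1/8)\le K$ and $t_{\KL}(\mL_0,1/8)\le K\log(2n)$, while both mixing times of $\mL$ are at least $n/4$.

Next take $r_k=k+1$, so that $t_\infty(\mL,1/8)\ge c\log n$. The reset rate of $\mL_0$ is at least $k/4$, and each jump from a nonzero state is a reset with probability at least $1/8$. A path that ends in $k\ge1$ at time one has visited $0$, or has stayed in $[k/2,n]$, or has made at least $k/2$ steps before reaching $0$. Hence
\[
T_1^0(x,k)\le2\pi(k)+e^{-k/8}+(7/8)^{k/2}\le4e^{-k/16}.
\]
This gives $\|T_1^0\|_{1\to17/16}\le K$. Coupling again gives $d_{\TV}(t)\le e^{-t/4}$, so $\trel\le4$. The interpolation argument in the proof of Theorem \ref{T:Upper} now yields $t_\infty(\mL_0,1/8)\le K$.

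Perturbations with $\mA=0$ come from Theorem \ref{T:Chains}, applied to the same chains $\mL_0$.
\end{proof}

\section{Mixing time analysis of reversible and irreversible perturbations for diffusions}\label{S:Diffusions}

Let $E$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge3$. Let $U$ be smooth and $\pi(dx)=Z^{-1}e^{-U(x)}dx$. The reference sampler is the Langevin diffusion, with $\mL_0=\Delta-\nabla U\cdot\nabla$ and $\mE(g,h)=\int\nabla g\cdot\nabla h\,d\pi$. The Sobolev inequality implies $\Theta<\infty$. We consider two families in $\mP$, both of which appear in \cite{RBS}:
\begin{enumerate}
\item $\mL_C=\mL_0+C\cdot\nabla$, where $C$ is a smooth vector field with $\operatorname{div}(e^{-U}C)=0$;
\item $\mL_a=e^U\operatorname{div}\big(e^{-U}(1+a)\nabla\,\cdot\,\big)$, where $a\ge0$ is a smooth function.
\end{enumerate}
Either family alone is as slow as the whole class $\mP$.

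\begin{theorem}\label{T:Diffusions}
For $*\in\{\TV,\KL,\infty\}$ and $0<\eps\le1/8$,
\[
\sup_Ct_*(\mL_C,\eps)\asymp\sup_at_*(\mL_a,\eps)\asymp\Theta+M_*(\eps)\asymp\Theta+t_*(\mL_0,\eps).
\]
The constants do not depend on $E$, $U$ or $d$.
\end{theorem}

The proof uses a fast flow to equalize the solution of a Poisson equation on each of several level sets, which may be disconnected. That a large drift selects its first integrals is well known \cite{BHN}. Thin channels are a known source of nonlocal effects in dimension three \cite{Briane,CES}. We need the following form of these ideas, whose proof is given at the end of the section.

\begin{lemma}{\bf [Equalizing flows].}\label{L:Flow}
Let $\Sigma_0,\dots,\Sigma_\ell$ be nonempty smooth closed hypersurfaces in $E$. Let $G$ be a Lipschitz function that equals a constant $G_j$ on $\Sigma_j$, the $G_j$ being distinct. Then there are functions $G^n\to G$ in $H^1$, and $C_n$, $a_n$ as in (1), (2), such that:
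\begin{itemize}
\item[(i)] $C_n\cdot\nabla G^n=0$ and $a_n\nabla G^n=0$;
\item[(ii)] if $u\in H^1$ satisfies $C_n\cdot\nabla u=0$ or $a_n\nabla u=0$, then for each $j$ the trace of $u$ on $\Sigma_j$ is constant outside a set of area at most $2/n$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:Diffusions}]
Let $\tau>\sup_Ct_{\TV}(\mL_C,1/4)$. By Theorem \ref{T:Upper} and \eqref{Eq:Pinsker}, the assertion for drifts follows once we show $\tau\ge c\,\Theta$. By \eqref{Eq:Easy} we may assume that Lemma \ref{L:Test} applies, and we take $h$ smooth, with median $\mu$. By Sard's theorem there are regular values $\mu<s_0<\dots<s_\ell<\max h$ with
\[
\sum_{j=1}^\ell\pi(h\ge s_j)^{1/2}(s_j-s_{j-1})\ge\Theta/30 .
\]
Put $\Sigma_j=\{h=s_j\}$. Let $e_j$ be the continuous function that equals $0$ on $\{h\le s_{j-1}\}$, equals $1$ on $\{h\ge s_j\}$, and is $\mL_0$-harmonic in between. Define
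\[
G=\sum_{j=1}^\ell\frac{e_j}{\mE(e_j)} .
\]
By the Dirichlet principle, $\sum_j\mE(e_j)(s_j-s_{j-1})^2\le\mE(h)\le3\Theta$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{Eq:G}
\pi(G)\ge\sum_j\frac{\pi(h\ge s_j)}{\mE(e_j)}\ge\frac\Theta{2700}.
\end{equation}
If $u\in H^1$ has a constant trace $u_j$ on each $\Sigma_j$, harmonicity gives $\mE(u,e_j)=(u_j-u_{j-1})\mE(e_j)$. Thus
\begin{equation}\label{Eq:Tele}
\mE(u,G)=u_\ell-u_0 .
\end{equation}

Apply Lemma \ref{L:Flow} to $G$, and let $\varphi=\1_{\{h>s_0\}}-\pi(h>s_0)$. For $\delta>0$ let $T_t$ be the semigroup of $\mL_{\delta C_n}$ and put $u^{n,\delta}=\int_0^\infty T_t\varphi\,dt$. This function solves
\[
-\mL_0u^{n,\delta}-\delta C_n\cdot\nabla u^{n,\delta}=\varphi .
\]
By submultiplicativity, $\|T_t\varphi\|_\infty\le d_{\TV}(t)\le2^{-\lfloor t/\tau\rfloor}$. Testing the equation with $u^{n,\delta}$ and with $G^n$, and using (i), we obtain
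\[
\|u^{n,\delta}\|_\infty\le2\tau,\qquad\mE(u^{n,\delta})\le2\tau,\qquad\mE(u^{n,\delta},G^n)=\langle\varphi,G^n\rangle .
\]
These relations pass to a weak $H^1$ limit point $u^n$ as $\delta\to\infty$. Dividing the equation by $\delta$ shows that $C_n\cdot\nabla u^n=0$. Let $u$ be a weak $H^1$ limit point of the $u^n$. The trace map into $L^2(\Sigma_j)$ is compact, so by (ii) $u$ has constant traces $u_j$. Also $\|u\|_\infty\le2\tau$ and $\mE(u,G)=\langle\varphi,G\rangle$. Since $G$ vanishes outside $\{h>s_0\}$, a set of measure at most $1/2$, \eqref{Eq:Tele} gives
\[
4\tau\ge u_\ell-u_0=\langle\varphi,G\rangle\ge\pi(G)/2 .
\]
With \eqref{Eq:G} this proves $\tau\ge c\,\Theta$.

For the reversible family use $\mL_{\delta a_n}$ in place of $\mL_{\delta C_n}$. The energy identity now also gives $\delta\int a_n|\nabla u^{n,\delta}|^2d\pi\le2\tau$, so $a_n\nabla u^n=0$. The rest is unchanged.
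\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Flow}]
Let $\zeta\in C_c^\infty(\R)$ equal $1$ near $0$, and put $\tilde G^n=G+\sum_j(G_j-G)\zeta(n(G-G_j))$. For large $n$, which is all we need, $\tilde G^n=G_j$ near $\Sigma_j$. Since $\nabla G=0$ almost everywhere on $\{G=G_j\}$, we have $\tilde G^n\to G$ in $H^1$.

Let $\gamma_j$ be a finite union of smooth arcs such that $\Sigma_j\cup\gamma_j$ is connected. As $d\ge3$, general position lets us take the $\gamma_j$ pairwise disjoint, with $\gamma_i\cap\Sigma_j$ finite for $i\ne j$. Arcs have zero $H^1$ capacity when $d\ge3$. So there are smooth functions $0\le\eta_j\le1$, equal to $1$ near $\gamma_j$, with arbitrarily small $H^1$ norms and with disjoint supports arbitrarily close to the $\gamma_j$. Put
\[
G^n=\tilde G^n+\sum_j\eta_j(G_j-\tilde G^n).
\]
Since $\tilde G^n$ is Lipschitz, we can arrange $\|G^n-\tilde G^n\|_{H^1}\le1/n$.

Remove from $\Sigma_j$ small disjoint discs, of total area at most $1/n$ and disjoint from $\gamma_j$, around its intersections with the other $\gamma_i$. What remains, together with $\gamma_j$, is connected, because $\Sigma_j$ has dimension at least two. If the supports of the $\eta_i$ are thin enough, then $G^n=G_j$ on a connected open neighborhood $O_j$ of this set. The $O_j$ are disjoint, since the $G_j$ are distinct.

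Choose finitely many disjoint, smoothly embedded closed $(d-1)$-discs in $\Sigma_j\cap O_j$ that cover $\Sigma_j$ up to area $2/n$. A small ball in $O_j$ contains an embedded copy of $\mathbb T^{d-1}\times(-1,1)$. We use the disc theorem \cite[Chapter 8]{Hirsch}: in a connected manifold, any two smoothly embedded closed discs of the same positive codimension are related by a compactly supported diffeomorphism. Apply it repeatedly, each time in the connected complement in $O_j$ of the discs already placed. This moves the embedding inside $O_j$ so that $\mathbb T^{d-1}\times\{0\}$ contains all the chosen discs.

In the resulting coordinates $(\theta,y)$ write $\pi=p(\theta,y)\,d\theta\,dy$. Fix $\omega\in\R^{d-1}$ with rationally independent entries, and $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi(0)>0$. On each of the embedded copies set
\[
C_n=\frac{\chi(y)}{p(\theta,y)}\,\omega\cdot\partial_\theta,\qquad a_n=\chi(y),
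\]
and extend by zero. Then $C_n$ preserves $\pi$. Property (i) holds because $G^n$ is constant on each $O_j$. Under either hypothesis of (ii), $\omega\cdot\partial_\theta u=0$ near $y=0$. Expanding in Fourier series shows that $u$ depends only on $y$ there. Its trace is therefore constant on $\mathbb T^{d-1}\times\{0\}$, and in particular on the union of the discs.
\end{proof}

\section{Conclusions}\label{S:Conclusions}

A perturbation of the form \eqref{Eq:Pert} cannot increase any of the holding times $b_k$, but it can make the sampler pass through one trap at every scale. For finite chains, and for Langevin diffusions on closed manifolds of dimension at least three, this accounts for the whole worst-case loss up to universal constants. In these settings the rule of \cite{RBS} extends to the mixing time, within a constant factor, exactly when the reference sampler already needs time of order at least $\Theta$.

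Our slow perturbations are built from global information about the target, and we do not claim that those used in practice behave like them. Several cases are not settled here. One is the worst case when jump rates may only be increased, as in \cite{Peskun}, which is a smaller class than $\mP$. Another is the worst irreversible drift in dimension two, where curves have positive capacity and the proof of Lemma \ref{L:Flow} breaks down. It would also be useful to have checkable conditions under which a given perturbation avoids the term $\Theta$.

\end{document}
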